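# Uniformly Efficient Multi-Quantile Estimators and the Minimax Risk for the Shape of the Generalized Extreme Value Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit Multi-Quantile estimator of the shape $\xi$ of a Generalized Extreme Value (GEV) distribution from about $(\log N)^2$ empirical quantiles of a sample of size $N$. It is asymptotically normal and efficient uniformly over the whole parameter space, with no bound on $\xi$. Its mean squared error, divided by the efficient value, has supremum $1+(c_*+o(1))/\log N$, where $c_*=24(\log 2)^2/\pi$. No estimator achieves a smaller constant. The excess is concentrated in a window of width $1/\log N$ around $\xi=-1/2$, and we determine its exact profile. We also estimate location and scale efficiently, and prove asymptotic normality for Block Maxima for every real $\xi$.

## 1. Introduction

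After centering and rescaling, the only nondegenerate limit laws for the maximum of many i.i.d. variables are the GEV distributions
$$G_\theta(y)=\exp\Big(-\Big(1+\xi\frac{y-\mu}{\sigma}\Big)^{-1/\xi}\Big),\qquad \theta=(\xi,\mu,\sigma)\in\Theta=\mathbb R^2\times(0,\infty),$$
with the usual limit at $\xi=0$. The shape $\xi$ governs the upper tail, and its estimation from $N$ observations is a basic problem of extreme value statistics. The model is regular only for $\xi>-1/2$. The main earlier results are the following.

1. **Maximum Likelihood (MLE).** It is asymptotically normal and efficient for $\xi>-1/2$ (Smith, 1985; Bücher and Segers, 2017). For $-1<\xi\le-1/2$, Smith showed that a local maximum estimates the shape, to first order, as if the endpoint $\mu-\sigma/\xi$ were known. Dombry and Ferreira (2019) treat Block Maxima for $\xi>-1/2$.
2. **Probability Weighted Moments.** These estimators are asymptotically normal for $\xi<1/2$ (Hosking, Wallis and Wood, 1985; Ferreira and de Haan, 2015).
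3. **Maximum Product of Spacings (MPS).** Following Cheng and Amin (1983), Wong and Li (2006, Theorem 3.2) obtain asymptotic normality and first-order efficiency at each fixed $\xi\ne0$, including $\xi\le-1$.
4. **Multi-Quantile (MQ) estimators.** Lin, Kong and Azencott (2024, Theorem 4.1) prove that a fixed weighted average of three-quantiles estimators is asymptotically normal at each fixed $\theta$. They observe numerically that, as quantiles are added, the best variance approaches the Cramér–Rao bound for $\xi>-1/2$, and an unidentified limit for $\xi<-1/2$.

The best first-order variance at a fixed parameter is thus known. With $\Psi$ the digamma function and $\gamma$ Euler's constant, it is the continuous function $v$ given by
$$\frac{\xi^2}{v(\xi)}=\begin{cases}\dfrac{\pi^2}6-\dfrac{(\Psi(1+\xi)+\gamma)^2}{\Gamma(1+2\xi)/\Gamma(1+\xi)^2-1},&\xi>-1/2,\ \xi\neq0,\\[3mm] \dfrac{\pi^2}6,&\xi\le-1/2.\end{cases}\tag{1}$$
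The results above are limit laws at a fixed $\theta$. They do not say whether one estimator can attain $v(\xi)$ uniformly in $\theta$, or what it costs not to know whether the model is regular. We answer both questions. Put
$$c_*=\frac{24(\log2)^2}{\pi}\approx3.67,\qquad \beta(\tau)=\frac{|\tau|}{e^{|\tau|}-1},\qquad \mathcal R_N(\xi)=1+\frac{c_*}{\log N}\,\beta\big((1+2\xi)\log N\big),$$
with $\beta(0)=1$. We construct an MQ estimator $\hat\xi_N$ which is asymptotically normal *uniformly over all of* $\Theta$ and satisfies
$$\sup_{\theta\in\Theta}\Big|\frac{N\,\mathbb E_\theta(\hat\xi_N-\xi)^2}{v(\xi)}-\mathcal R_N(\xi)\Big|=o\Big(\frac1{\log N}\Big).$$
We then show that $\mathcal R_N(\xi)$ is a local minimax lower bound, to the same precision, for *all* estimators $X_N$. In particular,
$$\inf_{X_N}\ \sup_{\theta\in\Theta}\frac{N\,\mathbb E_\theta(X_N-\xi)^2}{v(\xi)}=1+\frac{c_*+o(1)}{\log N}.\tag{2}$$
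To our knowledge, both the uniform efficiency and the second-order term are new, for any estimation method.

Several ingredients come from earlier work. The information carried by finitely many quantiles goes back to Ogawa (1951). Combinations of log-spacings with estimated weights were developed for upper order statistics by Drees (1995) and Segers (2005), starting from Pickands (1975). Logarithmically divergent information for an endpoint appears in Woodroofe (1972). Second-order minimax theory for regular models goes back to Levit (1980).

Sections 2 to 4 construct the estimators and prove a uniform normal approximation. Section 5 computes their risk (Theorem 5.4). Section 6 gives the matching lower bound (Theorem 6.1). Section 7 treats Block Maxima, and the Appendix proves a deterministic variance expansion.

## 2. Asymptotic normality of empirical quantiles

### 2.1. Scores on the Gumbel scale

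Let $Z$ have the Gumbel CDF $G(z)=e^{-t}$ and density $g(z)=te^{-t}$, where $t=e^{-z}$. Then $G_\theta$ is the law of
$$\mu+\sigma Q_\xi(Z),\qquad Q_\xi(z)=\int_0^ze^{\xi x}\,dx .$$
We write $\langle f_1,f_2\rangle=\mathbb E f_1(Z)f_2(Z)$, $\|\cdot\|_r$ for $L^r$ norms, and $\|\cdot\|=\|\cdot\|_2$. A star denotes transposition.

Let $y_u$ be a smooth family of increasing maps, and put $d=\partial_uy_u/\partial_zy_u$. The CDF of $y_u(Z)$ has $u$-derivative $-g(z)d(z)$ at the point $y_u(z)$. Hence the score, as a function of $z$, is
$$s[d]=-(gd)'/g=(1-t)d-d'.$$
The GEV directions $d\xi$, $d\mu/\sigma$, $d\sigma/\sigma$ correspond to
$$d_1=e^{-\xi z}\partial_\xi Q_\xi(z),\qquad d_2=e^{-\xi z},\qquad d_3=e^{-\xi z}Q_\xi(z).$$
For $\xi\ne0$ we have $d_1=(z-d_3)/\xi$, and $d_2,d_3$ span the same space as $1,e^{-\xi z}$. Define
$$s_\xi=s[e^{-\xi z}]=(1+\xi-t)t^\xi,\qquad \phi=s[z+1-\gamma].$$
Integration by parts gives $\langle f,s[d]\rangle=\langle f',d\rangle$. Since $s_0'=t$ and $\phi'=1+(z-\gamma)t$, Gamma integrals yield
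$$\begin{gathered}\|s_0\|=1,\qquad\|\phi\|^2=\pi^2/6,\qquad\langle\phi,s_0\rangle=0,\\ \langle s_0,s_\xi\rangle=\Gamma(2+\xi),\qquad B(\xi):=\langle\phi,s_\xi\rangle=-\Gamma(2+\xi)(\Psi(1+\xi)+\gamma)\qquad(\xi>-1),\\ \|s_\xi\|^2=(1+\xi)^2\Gamma(1+2\xi),\qquad I(\xi):=\|s_\xi\|^2-\Gamma(2+\xi)^2\qquad(\xi>-1/2).\end{gathered}\tag{3}$$

For $\xi>-1/2$, let $J(\xi)$ be the Gram matrix of the $s[d_l]$. This is the Fisher information, and it is smooth in $\xi$ and positive definite. Put $V(\xi)=J(\xi)^{-1}$.

For $\xi\le-1/2$, the directions
$$\mathbf u_1=(\xi,\ 1-\gamma,\ 1+(1-\gamma)\xi)^*,\qquad \mathbf u_2=(0,1,\xi)^*$$
leave the endpoint fixed and have scores $\phi$ and $s_0$. We put $V(\xi)=\frac6{\pi^2}\mathbf u_1\mathbf u_1^*+\mathbf u_2\mathbf u_2^*$, which is the Cramér–Rao bound with known endpoint.

In both cases $V_{11}=v$, because the first line of (1) equals $\pi^2/6-B^2/I$. The function $v$ is positive and locally Lipschitz, and $v(\xi)\sim6\xi^2/\pi^2$ as $|\xi|\to\infty$.

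Finally let $B_0=B(-1/2)=\sqrt\pi\log2$ and $K(\tau)=\int_0^1e^{-\tau x}dx$. Then
$$c_*=24B_0^2/\pi^2,\qquad \beta(\tau)=1/K(\tau)-\tau_+ .\tag{4}$$
Since $I(\xi)\sim1/(4(1+2\xi))$ as $\xi\downarrow-1/2$, we have
$$\frac{\xi^2}{v(\xi)}=\frac{\pi^2}6-\frac{4B_0^2\tau_++o(1)}{\log N}\qquad\text{when }(1+2\xi)\log N\to\tau\in\mathbb R.\tag{5}$$

### 2.2. The information in a set of quantiles

Fix percentiles $\mathbf q=(q_1<\dots<q_k)$ with $k\ge3$. Put $z_j=G^{-1}(q_j)$, $t_j=e^{-z_j}$ and $g_j=g(z_j)=q_jt_j$. The empirical quantile $\hat T_j$ is the order statistic of rank $n_j=\lceil Nq_j\rceil$. Thus $\hat T_j=\mu+\sigma Q_\xi(\hat z_j)$, where $\hat z_j$ is the corresponding order statistic of a Gumbel sample.

The points $z_j$ cut the line into cells $C_0,\dots,C_k$. Let $\Pi$ be conditional expectation given the cell, and $\mathcal S$ the space of centered functions that are constant on each cell. A basis of $\mathcal S$ is
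$$\chi_j=\big(\mathbf 1_{\{z>z_j\}}-(1-q_j)\big)/g_j .$$
The vector $\sqrt N(\hat z_j-z_j)_j$ is asymptotically normal with covariances $\langle\chi_i,\chi_j\rangle=(\min(q_i,q_j)-q_iq_j)/(g_ig_j)$ (van der Vaart, 1998, Corollary 21.5).

Define $\bar s[d]\in\mathcal S$ by $\langle\chi_j,\bar s[d]\rangle=d(z_j)$ for all $j$, and put $\bar s_\xi=\bar s[e^{-\xi z}]$. On each cell, $\bar s[d]$ is the mean of $s[d]$, provided $gd$ vanishes at any infinite end of that cell. For the functions used below this can fail only on $C_k$, when $\xi\le-1$. Since $1-q_j\le t_j$,
$$\|\chi_j\|^2\le1/g_j,\qquad\text{and hence}\qquad\|\bar s[d]\|^2\ge g_j\,d(z_j)^2.\tag{6}$$

A nontrivial combination of $d_1,d_2,d_3$ has at most two zeros. So the Gram matrix of the $\bar s[d_l]$ has an inverse, which we denote $V_{\mathbf q}(\xi)$. The function $\psi^l=\sum_i(V_{\mathbf q})_{li}\,\bar s[d_i]$ is the element $\psi\in\mathcal S$ of least norm such that
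$$\langle\psi,\bar s[d_i]\rangle=\mathbf 1_{\{i=l\}},\qquad i=1,2,3.\tag{7}$$
The Gram matrix of $\psi^1,\psi^2,\psi^3$ is $V_{\mathbf q}$. We put $v_{\mathbf q}(\xi)=\|\psi^1\|^2$.

### 2.3. A growing set of percentiles

Take $N$ large, and set
$$L=\log N,\qquad h=1/\lceil L\rceil,\qquad\delta=e^{-\sqrt L/2}.$$
Except in Sections 5.1 and 5.2, $z_1<\dots<z_k$ are **all the multiples of $h$ with $\min(G(z),1-G(z))\ge e^{\sqrt L}/N$**. We write $V_N,v_N$ for $V_{\mathbf q},v_{\mathbf q}$. This grid contains $-1,0,1$, and
$$k\sim L^2,\quad z_k=L-\sqrt L+O(h),\quad t_1\le L,\quad q_1\asymp1-q_k\asymp\frac{e^{\sqrt L}}N,\quad \omega_j:=(Ng_j)^{-1/2}\le\sqrt2\,\delta .$$
Since $|(\log g)'|\le L$ on $[z_1,\infty)$, the density $g$ varies by a factor at most $e$ on each bounded cell. Both cells adjacent to $z_j$ have probability at least $hg_j/e$.

We write $X\preceq Y$ when $X\le CL^CY$ for all large $N$. The constant $C$ and the threshold on $N$ may depend on a moment order $r$, but never on $j$ or $\theta$.

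Put $\hat h_j=\hat z_{j+1}-\hat z_j$ and $\zeta(x)=x-1-\log x$. The function $\zeta$ is convex, and $0\le\zeta(x)\le(x-1)^2/x$.

**Lemma 2.1.** *There are i.i.d. standard exponential variables $E_i$ such that $D_j=-t_j^{-1}\sum_{i=n_j}^N(E_i-1)/i$ satisfies, for each fixed $r\ge2$ and uniformly in the indices,*
$$\|D_j\|_r=O(\omega_j),\qquad\|\hat z_j-z_j-D_j\|_r=O(\omega_j^2),\qquad\|\zeta(\hat h_j/h)\|_r\preceq\omega_j^2,$$
$$N\operatorname{Cov}(D_i,D_j)=\langle\chi_i,\chi_j\rangle\,(1+O(\delta^2)).$$

*Proof.* The variable $e^{-Z}$ is standard exponential. The representation of Rényi (1953) therefore gives $\hat t_j:=e^{-\hat z_j}=\sum_{i=n_j}^NE_i/i$. Comparing sums with integrals,
$$\sum_{i=n_j}^N\frac1i=t_j(1+O(\omega_j^2)),\qquad\sum_{i=n_j}^N\frac1{i^2}=\frac{1-q_j}{Nq_j}(1+O(\delta^2)).$$
This gives the covariance formula. The bound on $\|D_j\|_r$ follows from (6) and the Marcinkiewicz–Zygmund inequality.

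We also need negative moments. Let $X=\sum c_iE_i$ with $0\le c_i\le\mathbb EX/(r+1)$. By concavity of the logarithm,
$$\mathbb Ee^{-uX/\mathbb EX}\le(1+u/(r+1))^{-r-1}.$$
Integrating against $u^{r-1}du$ shows that $\|\mathbb EX/X\|_r\le C_r$. For large $N$ this applies to $\hat t_j$ and to $\hat t_j-\hat t_{j+1}$: their means are of order $t_j$ and $ht_j$, and their coefficients are at most $t_j\omega_j^2$.

Now $\hat z_j-z_j=1-\hat t_j/t_j+\zeta(\hat t_j/t_j)$, so Hölder's inequality gives the second bound. Finally, $\hat h_j\ge(\hat t_j-\hat t_{j+1})/\hat t_j$ shows that $h/\hat h_j$ has bounded moments of every order. Also $\|\hat h_j/h-1\|_r=O(\omega_j/h)$ for every $r$. The third bound follows. ∎

## 3. Three-Quantiles estimators of GEV parameters

Put $\ell_\xi(x)=\log Q_\xi(x)$ for $x>0$. The log-spacings are
$$S_j=\log(\hat T_{j+1}-\hat T_j)=\log\sigma+\xi\hat z_j+\ell_\xi(\hat h_j),\qquad1\le j<k.$$
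For true quantiles, the right side is affine in $z_j$ with slope $\xi$. The three-quantiles estimator of Lin, Kong and Azencott is the shape of the GEV law passing through three given empirical quantiles. For consecutive grid points it therefore has the closed form
$$\eta_j=(S_{j+1}-S_j)/h .$$
Our pilot estimator is the three-quantiles estimator at $z=-1,0,1$. Writing $\hat T(z_j)=\hat T_j$, it is
$$\tilde\xi=\log\frac{\hat T(1)-\hat T(0)}{\hat T(0)-\hat T(-1)}.$$
Define
$$p=p(\xi)=\frac{e^{\xi h}}{1+e^{\xi h}},\qquad\tilde p=p(\tilde\xi),\qquad\kappa=\kappa(\xi)=\xi\coth(\xi h/2),$$
with $\kappa(0)=2/h$. Note that $\max(|\xi|,2)\le\kappa\le|\xi|+2/h$.

**Theorem 3.1.** *For all $\theta\in\Theta$,*
$$S_j=\log\sigma+\ell_\xi(h)+\xi z_j+\kappa\varepsilon_j+R_j,\qquad\varepsilon_j=pD_{j+1}-(1-p)D_j,$$
*where $\|R_j\|_r\preceq(1+|\xi|)\omega_j^2$. Moreover $\|\tilde\xi-\xi\|_r\preceq(1+|\xi|)N^{-1/2}$ and $\|\tilde p-p\|_r\preceq N^{-1/2}$.*

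*Proof.* Direct computation gives $\ell_\xi'(h)=\kappa p$, $\ell_\xi'(h)-\xi=\kappa(1-p)$ and
$$|\ell_\xi''(x)|=\frac{\xi^2}{4\sinh^2(\xi x/2)}\le\frac1{x^2}.$$
So, whatever the value of $\xi$,
$$|\ell_\xi(x)-\ell_\xi(h)-\ell_\xi'(h)(x-h)|\le\zeta(x/h).$$
The expansion of $S_j$ now follows from Lemma 2.1.

The same Taylor bound, with $1$ in place of $h$, applies to the two log-spacings in $\tilde\xi$. Each of the two Gumbel spacings is an average of ratios $\hat h_j/h$ with $|z_j|\le1$, where $\omega_j\asymp N^{-1/2}$. Convexity of $\zeta$ and $0<\ell'_\xi(1)\le1+|\xi|$ give the bound on $\tilde\xi$.

Finally, $(1+|\xi|)p'(\xi)\le2$. This implies $|\tilde p-p|\le4|\tilde\xi-\xi|/(1+|\xi|)$: use the mean value theorem when $|\tilde\xi-\xi|\le(1+|\xi|)/2$, and $|\tilde p-p|\le1$ otherwise. ∎

## 4. Multi-Quantile estimators of GEV parameters

### 4.1. Definition of the estimators

For $w\in\mathbb R^{k-1}$ and $0<p<1$, put
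$$\psi_{p,w}=\sum_{j<k}w_j\big(p\chi_{j+1}-(1-p)\chi_j\big),\qquad|w|_g=\max_j\frac{|w_j|}{\sqrt{g_j}}.$$
Let $o$ be the index with $z_o=0$.

**Definition 4.1.** The weights $w^1(p),w^2(p),w^3(p)$ solve the following least squares problems.

| Weights | Minimize | $\sum w_j$ | $\sum w_jz_j$ |
|---|---|---|---|
| $w^1(p)$ | $\lVert\psi_{p,w}\rVert^2$ | $0$ | $1$ |
| $w^2(p)$ | $\lVert\chi_o-\psi_{p,w}\rVert^2$ | $0$ | $0$ |
| $w^3(p)$ | $\lVert\psi_{p,w}\rVert^2$ | $1$ | $0$ |

The estimators are
$$\hat\xi_N=\sum_jw^1_j(\tilde p)S_j,\qquad\log\hat\sigma_N=\sum_jw_j^3(\tilde p)S_j-\ell_{\hat\xi_N}(h),\qquad\hat\mu_N=\hat T_o-\frac{\hat\sigma_N}{\kappa(\tilde\xi)}\sum_jw_j^2(\tilde p)S_j .$$

Each weight vector solves a linear system with explicit coefficients, so no iteration is needed. Summation by parts shows that $\hat\xi_N$ is a linear combination of the $\eta_j$ with coefficients adding up to $1$. The coefficients may be negative.

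**Lemma 4.2.** *The following hold uniformly in $p,p'\in(0,1)$.*

(a) $|w|_g\preceq\|\psi_{p,w}\|\preceq|w|_g$. *In particular, the weights are unique.*

(b) $|w^l(p)|_g\preceq1$ *and* $|w^l(p')-w^l(p)|_g\preceq|p'-p|^{1/2}$ *for $l=1,2,3$.*

(c) *If $p=p(\xi)$ and $w^l=w^l(p)$, then*
$$\psi^1=\kappa\psi_{p,w^1},\qquad\psi^2=\chi_o-\psi_{p,w^2},\qquad\psi^3=\kappa\psi_{p,w^3}-\partial_\xi\ell_\xi(h)\,\psi^1 .$$

*Proof.* (a) The upper bound follows from (6). For the lower bound, write $\psi=\psi_{p,w}=\sum a_j\chi_j$, where $a_j=pw_{j-1}-(1-p)w_j$ and $w_0=w_k=0$. The function $\psi$ jumps by $a_j/g_j$ at $z_j$, and both adjacent cells have probability at least $hg_j/e$. Hence
$$|a_j|\preceq\sqrt{g_j}\,\|\psi\|.\tag{8}$$
With $\varrho=p/(1-p)$, we can solve for $w$ from either end:
$$(1-p)w_j=-\sum_{i\le j}\varrho^{j-i}a_i,\qquad pw_j=\sum_{i>j}\varrho^{j+1-i}a_i .$$
The sequence $m_i=\varrho^{-i}\sqrt{g_i}$ is log-concave. If $m_j\le m_{j+1}$, then $m_i\le m_j$ for $i\le j$, and $\varrho\le\sqrt e$, so $1-p>1/3$. In this case use the first formula. Otherwise $m_i\le m_{j+1}$ for $i>j$, and $\varrho>1/\sqrt e$, so $p>1/3$. In this case use the second. Either way (8) gives $|w_j|\preceq\sqrt{g_j}\|\psi\|$.

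(b) Each problem has a feasible vector supported on $\{o,o+1\}$ with entries $O(1/h)$. With (a), this gives the first bound. Let $F_p$ be the objective function, $w=w^l(p)$ and $w'=w^l(p')$. At both vectors $|F_p-F_{p'}|\preceq|p-p'|$. By Pythagoras' theorem and the optimality of $w'$,
$$\|\psi_{p,w'-w}\|^2=F_p(w')-F_p(w)\le(F_p-F_{p'})(w')+(F_{p'}-F_p)(w)\preceq|p-p'|.$$
Now apply (a).

(c) For any function $d$,
$$\kappa\big(p\,d(z_{j+1})-(1-p)d(z_j)\big)=\frac{e^{\xi z_{j+1}}d(z_{j+1})-e^{\xi z_j}d(z_j)}{Q_\xi(z_{j+1})-Q_\xi(z_j)}.$$
So the inner products of $\kappa\psi_{p,w}$ with $\bar s[d_1],\bar s[d_2],\bar s[d_3]$ are
$$\sum w_j(z_j+\partial_\xi\ell_\xi(h)),\qquad0,\qquad\sum w_j .$$
Those of $\chi_o$ are $0,1,0$. The three right sides in (c) therefore satisfy (7).

By (a), the space $\{\psi_{p,w}:\sum w_j=\sum w_jz_j=0\}$ has dimension $k-3$. It is thus the orthogonal complement of the $\bar s[d_l]$ in $\mathcal S$. By minimality, the three right sides are orthogonal to it. Hence they are the solutions of (7) of least norm. ∎

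### 4.2. Uniform asymptotic normality

Let $\Phi$ be the standard normal CDF.

**Theorem 4.3.** *Uniformly over $\theta\in\Theta$ and $x\in\mathbb R$,*
$$\frac{N\,\mathbb E_\theta(\hat\xi_N-\xi)^2}{v_N(\xi)}=1+O(\delta^{1/2}),\qquad P_\theta\Big(\frac{\sqrt N(\hat\xi_N-\xi)}{\sqrt{v_N(\xi)}}\le x\Big)=\Phi(x)+O(\delta^{1/2}).$$
*If the parameters $\theta_N=(\xi_N,\mu_N,\sigma_N)$ have $\xi_N$ bounded and $V_N(\xi_N)\to V_0$, then under $\theta_N$*
$$\sqrt N\Big(\hat\xi_N-\xi_N,\ \frac{\hat\mu_N-\mu_N}{\sigma_N},\ \log\frac{\hat\sigma_N}{\sigma_N}\Big)\xrightarrow{d}\mathcal N(0,V_0).\tag{9}$$

*Proof.* For $\psi=\sum a_j\chi_j$, write $D[\psi]=\sum a_jD_j$. Theorem 3.1, Lemma 4.2(b) and Hölder's inequality give
$$\begin{aligned}\Big\|\sum_jw_j^l(\tilde p)(\kappa\varepsilon_j+R_j)-D[\kappa\psi_{p,w^l(p)}]\Big\|&\preceq(1+|\xi|)\sum_j\sqrt{g_j}\,(N^{-1/4}\omega_j+\omega_j^2)\\&\preceq(1+|\xi|)\,\delta/\sqrt N .\end{aligned}\tag{10}$$
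For $l=1$, the constraints on the weights show that the first sum equals $\hat\xi_N-\xi$.

Since $1=\sum w^1_jz_j\preceq|w^1|_g$, Lemma 4.2 gives $1+|\xi|\preceq\sqrt{v_N}$. Therefore $\sqrt{N/v_N}\,(\hat\xi_N-\xi)$ differs from $M=\sqrt{N/v_N}\,D[\psi^1]$ by a term of $L^2$ norm $\preceq\delta$.

By (8), the coefficients of $\psi^1$ satisfy $|a_j|\preceq\sqrt{g_jv_N}$. Lemma 2.1 and (6) then give $|\operatorname{Var}M-1|\preceq\delta^2$. Also, $M$ is a linear combination of the independent variables $E_i-1$, with coefficients bounded by
$$\sqrt{N/v_N}\,\sum_j|a_j|\,\omega_j^2\preceq\delta .$$
By the Berry–Esseen theorem, its Kolmogorov distance to $\Phi$ is $\preceq\delta$. The mean square statement follows from the triangle inequality. The normal approximation follows by applying Chebyshev's inequality to the remainder at level $\delta^{1/2}$.

Now let $\xi$ stay bounded. Since $0\le\partial_\xi^2\ell_\xi(h)\le h^2$, (10) and Lemma 4.2(c) give
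$$\log(\hat\sigma_N/\sigma)=D[\psi^3]+o_P(N^{-1/2}).$$
Next, $(\hat T_o-\mu)/\sigma=D_o+O_P(1/N)$ and $\hat\sigma_N\kappa(\xi)/(\sigma\kappa(\tilde\xi))=1+O_P(L^CN^{-1/2})$. Hence
$$(\hat\mu_N-\mu)/\sigma=D[\psi^2]+o_P(N^{-1/2}).$$
As above, the vector $\sqrt N(D[\psi^l])_l$ has covariance $V_N+o(1)$, and its coefficients on the $E_i-1$ tend uniformly to $0$. Lindeberg's theorem gives (9). ∎

## 5. Multi-Quantile estimators with a high number of percentiles

### 5.1. Robust sets of percentile triples

Lin, Kong and Azencott call a set of triples *robust* if the asymptotic covariance matrix of its three-quantiles estimators is invertible for all $\xi$. The next result relates their optimized variance to $v_{\mathbf q}$.

**Proposition 5.1.** *For triples drawn from any $k$ percentiles $\mathbf q$, this matrix has rank at most $k-2$. Every combination of the estimators with coefficients adding up to $1$ has asymptotic variance at least $v_{\mathbf q}(\xi)$. The $k-2$ consecutive triples form a robust set, and their best combination attains $v_{\mathbf q}(\xi)$.*

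*Proof.* A three-quantiles estimator returns $\xi$ at the true quantiles. Differentiating this identity in $\theta$ shows that its influence function, a combination of three $\chi_j$, satisfies (7) with $l=1$. This gives the variance bound. It also places all the influence functions in the $(k-2)$-dimensional space orthogonal to $\bar s[d_2]$ and $\bar s[d_3]$.

Since $d_3/d_2$ is strictly increasing, none of the three coefficients can vanish. The influence functions of consecutive triples are therefore linearly independent. Their affine combinations fill the set defined by (7). ∎

In particular, the selection conjectured to be robust in Section 5.2 of their paper, which draws $m$ triples from $m+1$ percentiles, is never robust as stated.

### 5.2. The limiting variance

Put $\psi_\xi=s\big[\sum_lV_{1l}(\xi)d_l\big]$. For $\xi\le-1/2$, this equals $6\xi\phi/\pi^2$.

**Theorem 5.2.** *Let $\mathbf q_n$ be any sets of percentiles whose largest cell probability tends to $0$, and let $\xi_n\to\xi\in\mathbb R$. Then $V_{\mathbf q_n}(\xi_n)\to V(\xi)$, and $\psi^1\to\psi_\xi$ in $L^2$.*

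*Proof.* We have $\Pi f\to f$ for every $f\in L^2$. For $\xi>-1/2$ the scores are $L^2$-continuous in $\xi$, and the result follows.

Let $\xi\le-1/2$. On every half-line $(-\infty,x]$ we have $\bar s_{\xi_n}\to s_\xi$ in $L^2$. Moreover $\|\bar s_{\xi_n}\|\to\infty$. For $\xi<-1/2$ this follows from (6) with $j=k$, and for $\xi=-1/2$ it follows from $s_{-1/2}\notin L^2$. So $\bar s_{\xi_n}/\|\bar s_{\xi_n}\|$ tends weakly to $0$.

Let $P_n$ have columns $\mathbf u_1$, $\mathbf u_2$ and $(0,1,0)^*/\|\bar s_{\xi_n}\|$, evaluated at $\xi_n$. These directions correspond to the functions $\Pi\phi$, $\Pi s_0$ and $\bar s_{\xi_n}/\|\bar s_{\xi_n}\|$. Their Gram matrix $\Sigma_n$ tends to $\operatorname{diag}(\pi^2/6,1,1)$. Hence
$$V_{\mathbf q_n}(\xi_n)=P_n\Sigma_n^{-1}P_n^*\to V(\xi).$$
The coefficients of $\psi^1$ on the three functions form the first row of $P_n\Sigma_n^{-1}$, which tends to $(6\xi/\pi^2,0,0)$. ∎

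This proves the convergence to the Cramér–Rao bound that Lin, Kong and Azencott observed numerically. It also identifies their limit for $\xi<-1/2$ as $6\xi^2/\pi^2$.

### 5.3. The risk to second order

For the grid of Section 2.3, the convergence is uniform on the whole line and has an explicit correction.

**Proposition 5.3.** $\ \sup_{\xi\in\mathbb R}|v_N(\xi)/v(\xi)-\mathcal R_N(\xi)|=o(1/L)$.

The proof is in the Appendix.

**Theorem 5.4 (Uniform efficiency).** *Uniformly over all $\theta\in\Theta$ and $x\in\mathbb R$,*
$$\frac{N\,\mathbb E_\theta(\hat\xi_N-\xi)^2}{v(\xi)}=\mathcal R_N(\xi)+o\Big(\frac1{\log N}\Big),$$
$$P_\theta\Big(\frac{\sqrt N(\hat\xi_N-\xi)}{\sqrt{v(\xi)\mathcal R_N(\xi)}}\le x\Big)=\Phi(x)+o\Big(\frac1{\log N}\Big).$$
*Moreover, (9) holds with $V_0=V(\xi)$ whenever $\xi_N\to\xi\in\mathbb R$.*

*Proof.* Since $\delta^{1/2}=o(1/L)$, this follows from Theorem 4.3, Proposition 5.3 and Theorem 5.2. ∎

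**Corollary 5.5.** *The coverage of the interval $\hat\xi_N\pm\Phi^{-1}(1-\alpha/2)\big(v(\hat\xi_N)/N\big)^{1/2}$ tends to $1-\alpha$ uniformly over $\Theta$.*

*Proof.* The function $v(\xi)/(1+|\xi|)^2$ extends to a positive continuous function on $[-\infty,\infty]$. Also $(\hat\xi_N-\xi)/(1+|\xi|)\to0$ in probability, uniformly in $\theta$. So $v(\hat\xi_N)/v(\xi)\to1$ in the same sense, and Theorem 5.4 applies. ∎

## 6. Comparison with all other estimators

We now show that the correction in $\mathcal R_N$ cannot be removed by MLE, MPS or any other method.

We use the van Trees inequality (Gill and Levit, 1995) with the prior density $a^{-1}\cos^2(\pi u/2a)$. Let $f_u$, $|u|\le a$, be densities that are absolutely continuous in $u$, with centered scores and Fisher information at most $\bar I$. Then every estimator $\hat u$ based on $N$ i.i.d. observations satisfies
$$\sup_{|u|\le a}\mathbb E_u(\hat u-u)^2\ge(N\bar I+\pi^2/a^2)^{-1}.\tag{11}$$

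**Theorem 6.1 (Local minimax bound).** *For every bounded sequence $\xi_N$ and all estimators $X_N$,*
$$\sup_{\theta:\ |\xi-\xi_N|\le(\log N)/\sqrt N}\frac{N\,\mathbb E_\theta(X_N-\xi)^2}{v(\xi)}\ge\mathcal R_N(\xi_N)-o\Big(\frac1{\log N}\Big).$$

*Proof.* Passing to subsequences, assume $(1+2\xi_N)L\to\tau\in[-\infty,\infty]$. Put $a=L/\sqrt N$ and $\xi=\xi_N+u$ with $|u|\le a$. Uniformly in $u$, we have $(1+2\xi)L\to\tau$ and $v(\xi)/v(\xi_N)=1+O(a)$. Projecting $X_N$ on $[\xi_N-a,\xi_N+a]$ reduces the loss, so we may assume that $N(X_N-\xi)^2\le4L^2$.

*Infinite $\tau$.* Here $\mathcal R_N(\xi_N)=1+o(1/L)$, and the interval of shapes lies on one side of $-1/2$. Follow the curve through $(\xi_N,0,1)$ whose velocity $(1,\mu'/\sigma,\sigma'/\sigma)$ is the first row of $V(\xi)/v(\xi)$. Its score is $\psi_\xi/v(\xi)$ and its information is $1/v(\xi)$.

The densities are absolutely continuous in $u$. Indeed, they are $C^1$ in $\theta$ when $\xi>-1/2$, and their support is fixed along the curve when $\xi<-1/2$. So (11) gives the lower bound $1-O(L^{-2})$.

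*Finite $\tau$.* We now let the endpoint move with the shape. Put
$$\alpha=\frac{4B_0}{K(\tau)L},\qquad y_u(z)=\alpha u-e^{(1-\gamma)u+\xi z}.$$
Then $y_u(Z)$ is GEV with shape $\xi$. This family may have infinite Fisher information, so we modify it in a region that the sample is unlikely to visit.

Let $b=L+\sqrt L$. Let $\tilde y_u$ equal $y_u$ on $(-\infty,b]$, and continue along the tangent line beyond $b$. Samples of size $N$ from $y_u(Z)$ and $\tilde y_u(Z)$ can be coupled to coincide with probability at least $1-e^{-\sqrt L}$. The two expectations of $N(X_N-\xi)^2$ therefore differ by at most $4L^2e^{-\sqrt L}=o(1/L)$.

The map $\tilde y_u$ is an increasing bijection of $\mathbb R$, with first derivatives locally Lipschitz in $(u,z)$. So $\tilde y_u(Z)$ has a positive density on $\mathbb R$ that is locally Lipschitz in $u$. Its score is $s[d]$ with $d=\partial_u\tilde y_u/\partial_z\tilde y_u$, and it is centered because $gd$ vanishes at $\pm\infty$.

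For $z<b$,
$$s[d]=\xi^{-1}\big(\phi-\alpha e^{-(1-\gamma)u}s_\xi\big).$$
For $z>b$, the function $d$ is affine. Its slope is $\partial_u\log y_u'(b)=O(L)$, and $d(b)=O(L+\alpha e^{-\xi b})$. This region contributes
$$O\big(L^2e^{-b}+\alpha^2e^{-(1+2\xi)b}\big)=O(L^{-2})$$
to the information. Next, uniformly in $u$, dominated convergence gives $\mathbb E[\phi s_\xi\mathbf 1_{\{Z<b\}}]\to B_0$, and
$$\mathbb E[s_\xi^2\mathbf 1_{\{Z<b\}}]=(1+\xi)^2\int_0^be^{-(1+2\xi)z}dz+O(1)\sim\frac{LK(\tau)}4 .$$
The information is therefore at most
$$\frac1{\xi^2}\Big(\frac{\pi^2}6-2\alpha B_0+\frac{\alpha^2LK(\tau)}4+o(1/L)\Big)=\frac1{\xi^2}\Big(\frac{\pi^2}6-\frac{4B_0^2}{K(\tau)L}+o(1/L)\Big).$$
By (4) and (5), we may take $\bar I$ with $\bar I\,v(\xi_N)=1-c_*\beta(\tau)/L+o(1/L)$. Since $\pi^2/a^2=\pi^2N/L^2$, inequality (11) for the modified family proves the theorem. ∎

**Corollary 6.2.** *The minimax expansion (2) holds, and $\hat\xi_N$ attains it.*

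*Proof.* The maximum of $\beta$ is $\beta(0)=1$. Apply Theorem 5.4, and Theorem 6.1 with $\xi_N=-1/2$. ∎

## 7. Extension to Block Maxima estimators

### 7.1. Domain of attraction

Suppose now that the $N$ observations are the maxima of disjoint blocks of $m$ i.i.d. variables with CDF $F$. Let $U=(-1/\log F)^{\leftarrow}$. We assume the second-order condition of Ferreira and de Haan (2015): for some $\rho\le0$, some function $a>0$, some function $A\to0$ of constant sign, and all $z$,
$$\lim_{y\to\infty}\frac1{A(y)}\Big(\frac{U(ye^z)-U(y)}{a(y)}-Q_\xi(z)\Big)=H(z):=\int_0^ze^{\xi x}Q_\rho(x)\,dx.\tag{12}$$
Then $|A|$ is regularly varying with index $\rho$. By their Lemma 4.2, $a$ and $A$ can be replaced by asymptotically equivalent functions with the following property. For every $\epsilon>0$, the error in (12) is at most $\epsilon e^{(\xi+\rho)z+|z|/4}$ once $y$ and $ye^z$ are large enough.

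Put $f(z)=e^{-\xi z}(H(z)-H_\infty)$, where $H_\infty=H(+\infty)$ if $\xi<0$, and $H_\infty=0$ otherwise.

### 7.2. Asymptotic normality

We compute $\hat\xi_N$ from the block maxima as in Definition 4.1, and define it arbitrarily if a spacing vanishes.

**Theorem 7.1.** *Assume (12), with any $\xi\in\mathbb R$. If $N,m\to\infty$ and $\sqrt NA(m)\to\lambda\in\mathbb R$, then*
$$\sqrt N(\hat\xi_N-\xi)\xrightarrow{d}\mathcal N\big(\lambda\langle\psi_\xi,s[f]\rangle,\ v(\xi)\big).$$
*For $\xi\le-1/2$, the factor $\langle\psi_\xi,s[f]\rangle$ equals $6\xi B(-\rho)/(\pi^2\rho(\xi+\rho))$ if $\rho<0$, and $1$ if $\rho=0$.*

*Proof.* Constants may now depend on $F$. We can take $\hat T_j=U(me^{\hat z_j})$. Define $f_m$ by
$$U(me^z)=U(m)+a(m)\big\{Q_\xi(z)+A(m)H_\infty+A(m)e^{\xi z}f_m(z)\big\}.$$
Regular variation of $|A|$ and $A(m)=O(N^{-1/2})$ force $m/L\to\infty$, so $me^{z_1}\to\infty$. With $W(z)=e^{z/4}+e^{-Cz}$ and $C$ large, it follows that
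$$|f|+|f'|=O(W),\qquad\sup_{z\ge z_1-1}|f_m-f|/W\to0.\tag{13}$$

Let $S_j^0$ be the log-spacings of the exact GEV quantiles $Q_\xi(\hat z_j)$. Then
$$S_j=\log a(m)+S_j^0+\log(1+A(m)X_j),$$
$$X_j=\ell'_\xi(\hat h_j)f_m(\hat z_{j+1})-(\ell'_\xi(\hat h_j)-\xi)f_m(\hat z_j).$$
By Lemma 2.1, $\max_j|\hat z_j-z_j|=O_P(L^C\delta)$. Also $\max_jW(z_j)=O(N^{1/4})$. So all spacings are positive with probability tending to $1$, and uniformly in $j$,
$$\log(1+A(m)X_j)=A(m)\Big\{\kappa\big(pf_m(\hat z_{j+1})-(1-p)f_m(\hat z_j)\big)+O_P(L^C\delta)W(z_j)\Big\}.$$
The pilot differs from its exact GEV version by $O_P(A(m))$. Lemma 4.2(b) thus gives $|w^1(\tilde p)-w^1(p)|_g=O_P(L^CN^{-1/4})$. Since $\sum_j\sqrt{g_j}\,W(z_j)\preceq1$, the argument for (10) yields
$$\hat\xi_N-\xi=D[\psi^1]+A(m)\sum_ja_jf_m(\hat z_j)+o_P(N^{-1/2}),\qquad\psi^1=\sum_ja_j\chi_j.\tag{14}$$

We claim that $\sum_j|a_j|W(z_j)=O(1)$. Write $\psi^1=\bar s[d]$ with $d=\sum_l(V_N)_{1l}d_l$. On $(-\infty,z_k]$,
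$$|d|+|d'|+|d''|=O(e^{z/2}+e^{-Cz}).$$
For $\xi>-1/2$ this holds because $V_N$ converges. For $\xi\le-1/2$, the proof of Theorem 5.2 shows that $d$ has bounded coefficients on $1$ and $z$. By (6), its coefficient on $e^{-\xi z}$ is $O(1/\|\bar s_\xi\|)=O(e^{(\xi+1/2)z_k})$, which gives the same bound.

Since $a_j/g_j$ is the difference of two adjacent cell means of $s[d]$, we get
$$|a_j|=O\big(hg_j(e^{z_j/2}+e^{-Cz_j})\big),\qquad1<j<k .$$
The corresponding Riemann sum is bounded. The terms $j=1$ and $j=k$ tend to $0$ by (8). This proves the claim.

By the claim, (13) and Theorem 5.2,
$$\sum_ja_jf_m(\hat z_j)=\sum_ja_jf(z_j)+o_P(1)=\langle\psi^1,s[f]\rangle+o_P(1)=\langle\psi_\xi,s[f]\rangle+o_P(1).$$
The proof of Theorem 4.3 gives $\sqrt ND[\psi^1]\xrightarrow{d}\mathcal N(0,v(\xi))$, so (14) proves the limit law.

Finally, let $\xi\le-1/2$. Up to an additive constant, $f$ equals $e^{\rho z}/(\rho(\xi+\rho))$ if $\rho<0$, and $z/\xi$ if $\rho=0$. The bias formula follows from (3). ∎

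## Appendix: Proof of Proposition 5.3

Suppose $|f|+|f'|\le C(e^{az}+e^{-Cz})$ with $0\le a<1/r$. Then
$$\|f-\Pi f\|_r=O(1/L).\tag{15}$$
Indeed, $|f-\Pi f|\le h\sup|f'|$ on each bounded cell, and the two unbounded cells contribute a negative power of $N$. We also use the identity
$$\langle f_1,f_2\rangle-\langle\Pi f_1,\Pi f_2\rangle=\langle f_1-\Pi f_1,f_2-\Pi f_2\rangle.\tag{16}$$
For $\xi\ne0$, the number $\xi^2/v_N(\xi)$ is the squared distance from $\Pi\phi$ to the span of $\Pi s_0$ and $\bar s_\xi$.

In Cases 1 to 3 below, $|1+2\xi|\ge1/5$. There $\mathcal R_N(\xi)=1+o(1/L)$, and it suffices to prove that $v_N/v=1+o(1/L)$ uniformly.

**Case 1: $-2/5\le\xi\le1$.** The three scores $s[d_l]$ satisfy (15) uniformly with $r=2$. By (16), $V_N^{-1}=J+O(L^{-2})$. Hence $v_N/v=1+O(L^{-2})$.

**Case 2: $1\le\xi\le L^{1/4}$.** We have $s_\xi'=-(1+\xi)(\xi-t)t^\xi$, so
$$\|s_\xi'\|^2=\big((1+\xi)^2+1+2\xi\big)\|s_\xi\|^2 .$$
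On each bounded cell $g$ varies by a factor at most $e$. Poincaré's inequality then bounds the contribution of these cells to $\|s_\xi-\Pi s_\xi\|^2$ by $eh^2\|s_\xi'\|^2$. The unbounded cells contribute at most $N^{-1/2+o(1)}$, by Cauchy–Schwarz and $\mathbb Es_\xi^4=N^{o(1)}$. Thus
$$\|s_\xi-\Pi s_\xi\|=O(L^{-3/4})\|s_\xi\|.$$
By (16), applying $\Pi$ changes the Gram matrix of $(\phi,s_0,s_\xi/\|s_\xi\|)$ by $O(L^{-3/2})$. This matrix is continuous and positive definite on $[1,\infty)$, and by (3) it tends to $\operatorname{diag}(\pi^2/6,1,1)$ at infinity. Its inverse is therefore uniformly bounded, and $v_N/v=1+O(L^{-3/2})$.

**Case 3: $\xi>L^{1/4}$ or $\xi\le-3/5$.** We find a union of cells $\mathcal A$ such that
$$\|\phi\mathbf 1_{\mathcal A}\|+\|s_0\mathbf 1_{\mathcal A}\|=O(L^{-2}),\qquad\|\bar s_\xi\mathbf 1_{\mathcal A^c}\|=O(L^{-2})\|\bar s_\xi\|.\tag{17}$$

For $\xi>L^{1/4}$, let $x$ be a grid point nearest to $-\frac18\log L$. Put $y=e^{-x}\sim L^{1/8}$ and $\mathcal A=(-\infty,x]$, which has probability $e^{-y}$. Outside $\mathcal A$ we have $|\bar s_\xi|\le(1+\xi+y)y^\xi$. By (6) at the grid point $x-1$, we have $\|\bar s_\xi\|\ge e^{-ey/2}(ey)^\xi$. The ratio is at most $(1+\xi+y)e^{ey/2-\xi}$, which proves (17).

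For $\xi\le-3/5$, let $x$ be a grid point nearest to $L/2$, and put $\mathcal A=(x,\infty)$. Then
$$\|\bar s_\xi\mathbf 1_{\mathcal A^c}\|^2\le\int_{e^{-x}}^\infty(1+\xi-t)^2t^{2\xi}e^{-t}dt\le C\xi^2Le^{|1+2\xi|x}.$$
By (6), $\|\bar s_\xi\|^2\ge q_ke^{|1+2\xi|z_k}$. Since $z_k-x\ge L/3$, (17) again holds uniformly.

By (15), (16) and (17), the Gram matrix of $(\Pi\phi,\Pi s_0,\bar s_\xi/\|\bar s_\xi\|)$ is $\operatorname{diag}(\pi^2/6,1,1)+O(L^{-2})$. So $\xi^2/v_N=\pi^2/6+O(L^{-2})$. The same holds for $\xi^2/v$, by (1) and Stirling's formula.

**Case 4: $-3/5\le\xi\le-2/5$.** Put $\epsilon=1+2\xi$ and $b=z_k$. Apply (15) with $r=3$ to $\phi$ and $s_0$, and with $r=3/2$ to $s_\xi$. By (16) and Hölder's inequality, $\Pi$ changes every inner product among these three functions by $O(L^{-2})$, except $\|s_\xi\|^2$. Therefore
$$\frac{\xi^2}{v_N(\xi)}=\frac{\pi^2}6-\frac{B(\xi)^2+O(L^{-2})}{I_N}+O(L^{-2}),\tag{18}$$
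where
$$I_N=\|\Pi s_\xi\|^2-\Gamma(2+\xi)^2+O(L^{-2}).$$
Let $K_N=\int_0^be^{-\epsilon z}dz$ and $M_N=\mathbb E[s_\xi^2\mathbf 1_{\{Z\le b\}}]=(1+\xi)^2K_N+O(1)$. On each bounded cell, $|s_\xi-\Pi s_\xi|\le h\sup|s_\xi'|$. Computing the contribution of the last cell exactly, we get
$$\|\Pi s_\xi\|^2=M_N+O(K_N/L^2)+\frac{g_k^2e^{-2\xi b}}{1-q_k}.$$
The last term is positive and $O(e^{-\epsilon b})$. To prove uniformity, it suffices to consider sequences with $\epsilon L\to\tau\in[-\infty,\infty]$.

*If $\tau$ is finite*, then $\xi\to-1/2$, $K_N\sim LK(\tau)$ and $I_N\sim LK(\tau)/4$. By (18), (5) and (4),
$$\frac{v_N(\xi)}{v(\xi)}=1+\frac6{\pi^2}\cdot\frac{4B_0^2}L\Big(\frac1{K(\tau)}-\tau_+\Big)+o(1/L)=1+\frac{c_*\beta(\tau)}L+o(1/L).$$

*If $\tau=-\infty$*, then $K_N/L\to\infty$, so $I_N/L\to\infty$. Since $\xi^2/v=\pi^2/6$, (18) gives $v_N/v=1+o(1/L)$.

*If $\tau=+\infty$*, then $K_N\le1/\epsilon$, $\|s_\xi\|^2-M_N=O(e^{-\epsilon b}/\epsilon)$ and $I(\xi)\asymp1/\epsilon$. Hence $I_N/I(\xi)=1+O(e^{-\epsilon b}+L^{-2})$, and
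$$\frac1{I_N}-\frac1{I(\xi)}=O(\epsilon e^{-\epsilon b}+L^{-2})=o(1/L).$$
Again $v_N/v=1+o(1/L)$.

Since $\beta(\pm\infty)=0$, all three situations agree with $\mathcal R_N(\xi)$. ∎
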